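# The Source of Parallel Power in Neural Nets: a Trichotomy for Continuous Finite-State Activations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Balcázar, Gavaldà, Siegelmann and Sontag showed that polynomial time on recurrent nets of fixed size grows from P to PSPACE when the neurons are given division and bitwise AND, under an exponential precision bound. We determine which continuous finite-state activations, that is, those computed by finite transducers on binary digits, have the same effect. Our nets compute exactly, with polynomial neurons and rational weights, and use linear saturation together with a finite set of such activations. No precision bound is imposed. If all the activations are Lipschitz, polynomial time gives P. If not, but each is locally affine outside a countable set, it gives the class of nets with division alone, which lies in the counting hierarchy. In all other cases it gives PSPACE. With real weights, every language is accepted in polynomial time in the last case, and only in that case. We also construct a continuous sigmoid, arbitrarily close to linear saturation, with which first-order rational nets accept exactly PSPACE in polynomial time.

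## 1 Introduction

A recurrent neural net has a fixed number of processors, yet each of them operates in one step on all the digits of a real number. Whether this amounts to parallelism, in the sense of complexity theory, depends on the functions that the neurons compute. This paper determines that dependence for a broad family of continuous functions.

Siegelmann and Sontag proved that linear saturated nets are sequential devices. In polynomial time they accept P with rational weights [14] and P/poly with real weights [13]. Multiplication adds nothing, and neither does any efficiently computable Lipschitz activation, because only linearly many digits can influence the answer. The hierarchies obtained by varying the complexity of the weights [2, 6] also stay between P and P/poly.

Balcázar, Gavaldà, Siegelmann and Sontag [2] showed how to leave this range. With division, bitwise AND and an exponential precision bound, a fixed number of neurons has the power of the Second Machine Class [16], so that polynomial time equals PSPACE. Gavaldà and Siegelmann [8] later reached PSPACE with division and periodic functions. They also identified nets with division alone with arithmetic machines that have boundedly many registers.

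These constructions use discontinuous update maps, although continuity was a principal reason for preferring analog neurons to thresholds. They also treat particular operations, and so do not tell which properties of an operation make a net parallel.

We answer this question for the continuous activations that a finite automaton can compute while scanning the binary digits of the argument. Bitwise AND is computed by just such a scan, so these are its natural continuous relatives. They include all rational polygonal functions, as well as Cantor staircases and coordinates of space-filling curves. Closely related classes have been studied in on-line arithmetic [10].

Call a point a *corner* of a function if the function is affine on no neighborhood of it. For nets with polynomial neurons, linear saturation and finitely many such activations, polynomial time gives the following classes.

| Activations | Rational weights | Real weights |
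|---|---|---|
| all Lipschitz | P | P/poly |
| not all Lipschitz, countably many corners | Div-P | within $\mathrm{P}^{\mathrm{PosSLP}}/\mathrm{poly}$ |
| not all Lipschitz, uncountably many corners | PSPACE | all languages |

Here Div-P is the class accepted with division alone. Each of the two operations of [2] thus corresponds to a geometric property. Any failure of the Lipschitz condition does the work of division, and any uncountable set of corners does the work of AND. The precision bound, which is a hypothesis in [2], becomes a consequence.

With rational weights, both properties are necessary for second class power unless PSPACE equals the counting hierarchy. With real weights, the last row differs from the others unconditionally. For a suitably chosen sigmoid even multiplication can be dropped: a small continuous deformation of linear saturation takes the original first-order model from P to PSPACE.

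The closest earlier classification that we know is Mamino's [11]. It concerns machines with continuous semialgebraic primitives and, under mild hypotheses, has the two outcomes P and $\mathrm{P}^{\mathrm{PosSLP}}$. A division between countable and uncountable automatic sets also appears in model theory [3].

Several of our tools are known. Evaluating quantified formulas on exponentially long bit vectors goes back to [9, 12]. Truncation was used in place of boolean operations in [4], and our version of that step uses collision-free products as in [7]. Magnifying a tiny signal with a root-like activation appears in [8]. The main new step is Lemma 7.2, which extracts either truncation or AND from *every* continuous finite-state function with uncountably many corners.

Our results concern exact computation, and the parallel nets depend on exponentially many digits. The transducers read and write in the same base. The middle-thirds Cantor function, which reads base 3 and writes base 2, is not covered.

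## 2 Preliminaries

### 2.1 Structural Complexity

PosSLP is the problem of deciding whether a straight-line program over $0,1,+,-,\times$ computes a positive integer. We use two results of [1]. First, $\mathrm{P}^{\mathrm{PosSLP}}$ is contained in the counting hierarchy CH. Second, $\mathrm{P}^{\mathrm{PosSLP}}/\mathrm{poly}$ is the class of binary languages decided in polynomial time by machines with unit-cost real arithmetic, comparisons and finitely many arbitrary real constants.

**Definition 2.1** An *arithmetic machine* is a multitape Turing machine with a fixed number of additional integer registers. In one step it can set a register to 0 or 1, add, subtract or multiply two registers, or test whether a register is positive. Div-P is the class accepted by these machines in polynomial time. □

The name reflects the equivalence with nets that divide [8]; see also Remark 6.1. Clearly
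$$\mathrm{P}\subseteq\text{Div-P}\subseteq\mathrm{P}^{\mathrm{PosSLP}}\subseteq\mathrm{CH}\subseteq\mathrm{PSPACE}.$$
Sums of square roots can be compared in Div-P, by applying Newton's method as in [15] to one root at a time. That problem is not known to be in NP. See [5] for more on the hardness of PosSLP.

### 2.2 Neural Networks

Let $\sigma(x)=\max\{0,\min\{x,1\}\}$, and let $G$ be a finite set of functions from $[0,1]$ to $[0,1]$. A *$G$-net* has $N$ neurons, initially 0, with updates
$$x_i^+=f_i\bigl(\sigma(\pi_i(x,D,V))\bigr),\qquad f_i\in G\cup\{\mathrm{id}\}.$$
Each $\pi_i$ is a polynomial, whose coefficients are the *weights*. The net is *first-order* if all the $\pi_i$ are affine.

We use the input and output convention of [2]. During the first $n$ steps, $V=1$ and $D$ runs through the $n$ input bits. Afterwards both lines are 0. Two output neurons are 0 at all times but one, the running time, at which the first is 1 and the second gives the answer. We do not require the zero state to be an equilibrium.

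We write $\mathrm{P}[G]$ and $\mathrm{P}_{\mathbb R}[G]$ for the classes accepted in polynomial time by $G$-nets with rational and with real weights, respectively.

### 2.3 Finite-State Activations

Consider a deterministic automaton over $\{0,1\}$ with state set $Q$, every state being reachable from the initial state $q_0$. Write $qw$ for the state reached from $q$ on the word $w$. Each transition $(q,a)$ carries a rational number $c(q,a)$ and an integer $e(q,a)\ge0$, its *advance*. We require every cycle to have positive total advance.

**Definition 2.2** A continuous function $g:[0,1]\to[0,1]$ is *finite-state* if there are such an automaton and continuous functions $g_q:[0,1]\to\mathbb R$, with $g_{q_0}=g$, satisfying
$$g_q\Bigl(\frac{a+x}{2}\Bigr)=c(q,a)+2^{-e(q,a)}g_{qa}(x)\qquad(a\in\{0,1\},\ x\in[0,1]).\tag{1}$$
□

Thus, on reading a digit, the automaton adds $c(q,a)$ at the current output position and moves $e(q,a)$ places to the right. For a word $w$, put $I_w(x)=0.w+2^{-|w|}x$. Iterating (1) gives
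$$g_q(I_w(x))=c(q,w)+2^{-e(q,w)}g_{qw}(x),\tag{2}$$
where $e(q,w)$ is the total advance and $c(q,w)$ is the accumulated output.

A *loop* at $q$ is a nonempty word $w$ with $qw=q$. A rational argument has an eventually periodic expansion, so (2) shows that each $g_q$ is rational at rational points.

Here are some examples, with $\mathcal C$ the set of numbers having only the digits 0 and 3 in base 4.

- The distance to $\mathcal C$ is Lipschitz and has uncountably many corners.
- The polygonal square root, which joins the points $(4^{-n},2^{-n})$, is not Lipschitz and has countably many corners.
- The staircase $\kappa$ of $\mathcal C$ equals $1/2$ on $[1/4,3/4]$ and satisfies $\kappa(x/4)=\kappa(x)/2$ and $\kappa((3+x)/4)=(1+\kappa(x))/2$. It is not Lipschitz and has uncountably many corners. The same holds for each coordinate of Hilbert's curve.

Call a state $q$ *curved* if $g_q$ is not affine. Call it *branching* if it has a loop starting with 0 and a loop starting with 1.

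**Lemma 2.3** *Let $g$ be finite-state.*

1. *If $w$ begins a binary expansion of $x$, then $|g(x)-c(q_0,w)|=O(2^{-|w|/|Q|})$. Hence $g$ is Hölder continuous.*
2. *If $g$ is not Lipschitz, some state $q$ with $g_q$ nonconstant has a loop $w$ with $e(q,w)<|w|$.*
3. *The function $g$ has uncountably many corners if and only if some curved state is branching.*

*Proof.* Any $|Q|$ consecutive transitions contain a cycle, so $e(q_0,w)\ge\lfloor |w|/|Q|\rfloor$. This gives the estimate in part 1. Hölder continuity follows because points at distance at most $2^{-n}$ lie in equal or adjacent dyadic intervals of length $2^{-n}$.

For part 2, suppose there is no such loop. A path that ends at a nonconstant $g_q$ visits only nonconstant functions. Removing its cycles leaves fewer than $|Q|$ transitions, so $e(q_0,w)\ge|w|-|Q|$. The oscillation of $g$ on every dyadic interval of length $2^{-n}$ is then $O(2^{-n})$, and $g$ is Lipschitz.

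For part 3, let $q_0u$ be curved and branching. Follow $u$ by any infinite product of its two loops. The resulting point lies in arbitrarily small intervals on which $g$ is not affine, and there are uncountably many such points.

Conversely, the path of an irrational corner visits only curved states, and eventually stays in one strongly connected component. If no state of that component were branching, the state would determine the next digit. The expansion would then be eventually periodic, which is impossible. ∎

We can now state the main result.

**Theorem 1** *Let $G$ be a finite set of continuous finite-state functions.*

1. *If all members of $G$ are Lipschitz, then $\mathrm{P}[G]=\mathrm{P}$.*
2. *If some member is not Lipschitz and every member has countably many corners, then $\mathrm{P}[G]=\text{Div-P}$.*
3. *If some member is not Lipschitz and some member, possibly a different one, has uncountably many corners, then $\mathrm{P}[G]=\mathrm{PSPACE}$.*

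It is the combination of Theorems 2 and 3 below. From now on, $G$ is as in Theorem 1.

## 3 Precision and Upper Bounds

We first extend the linear precision lemma of [13]. Let $F$ be the update map of a $G$-net, with the input omitted from the notation. Distances are in the maximum norm.

**Lemma 3.1** *For every $T$ there is a precision $p=2^{O(T)}$ with the following property. A sequence in $[0,1]^N$ that starts at 0 and satisfies $\|\tilde x(t+1)-F(\tilde x(t))\|\le2^{-p}$ stays within $1/8$ of the true states up to time $T$. If all members of $G$ are Lipschitz, $p=O(T)$ suffices.*

*Proof.* By Lemma 2.3, $\|F(x)-F(y)\|\le L\|x-y\|^\alpha$ for some $L\ge1$ and $0<\alpha\le1$. In the Lipschitz case $\alpha=1$. Put
$$\delta_T=1/8,\qquad\delta_{t-1}=(\delta_t/2L)^{1/\alpha},$$
and choose $2^{-p}\le\delta_1/2$. By induction the error at time $t$ is at most $\delta_t$. Finally, $\log(1/\delta_1)$ is $2^{O(T)}$ in general and $O(T)$ if $\alpha=1$. ∎

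The outputs are binary, so such a sequence determines the answer.

**Theorem 2** *We always have $\mathrm{P}[G]\subseteq\mathrm{PSPACE}$. If all members of $G$ are Lipschitz, then $\mathrm{P}[G]\subseteq\mathrm{P}$. If all have countably many corners, then $\mathrm{P}[G]\subseteq\text{Div-P}$.*

*Proof.* Let $T$ be the polynomial time bound, and keep states with $O(p)$ bits. To update a neuron with activation $g$, evaluate $\sigma(\pi_i)$, take the first $O(p)$ digits $w$ of the result, and round $c(q_0,w)$ to a point of $[0,1]$. Lemma 2.3 bounds the error.

The number $c(q_0,w)$ is a sum of $|w|$ shifted constants, each found by running the automaton with a counter. Multiplication, division by a constant and iterated addition take logarithmic space. So one update takes space $O(\log p)$ and time $p^{O(1)}$. This proves the second claim. For the first, compose the $T$ updates, recomputing intermediate digits on demand. The space used is $O(T\log p)=O(T^2)$.

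For the third claim, keep the approximate states as fractions in pairs of integer registers. It suffices to approximate $g(x)$ within $O(2^{-m})$ in time polynomial in $\log m$, with a fixed number of registers. We maintain a state $q$ and numbers $a,z,y$, with $y\in[0,1]$ and $0<z\le1$, such that
$$g(x)=a+z\,g_q(y).$$
Reading one digit of $y$ updates these data by (1). There are three possibilities.

- If $g_q$ is affine, evaluate it and stop.
- If $q$ is curved and on no cycle, read one digit. This leaves the component of $q$.
- Otherwise, by Lemma 2.3, the component of $q$ is a simple cycle. Let $w$ be its label starting at $q$, and let $\xi=0.www\ldots$

In the last case,
$$I_w^j(y)=\xi+2^{-j|w|}(y-\xi),\qquad g_q(I_w^j(y))=g_q(\xi)+2^{-je(q,w)}\bigl(g_q(y)-g_q(\xi)\bigr).$$
The intervals $I_w^j([0,1])$ are nested. Find by binary search the largest $j\le m$ whose interval contains $y$, computing powers by repeated squaring. Then read $w^j$ at once, using the two formulas. If $j=m$, then $z\le2^{-m}$ and we return $a$. Otherwise the next $|w|$ digits do not spell $w$, and reading them leaves the component.

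There are at most $|Q|$ such rounds. Taking $m=p+O(1)$ and clipping the results to $[0,1]$, we obtain a polynomial time simulation by Lemma 3.1. ∎

## 4 Parallel Time

### 4.1 Arithmetic at Small Scales

It is convenient to describe nets by programs.

**Definition 4.1** A *$G$-program* is a multitape Turing machine with a fixed number of additional registers holding numbers in $[0,1]$. It may execute assignments $r:=f(\sigma(\pi))$, where $f\in G\cup\{\mathrm{id}\}$ and $\pi$ is a polynomial in the registers. It may branch on a register only when that register holds 0 or 1. □

Coefficients are rational unless stated otherwise.

**Lemma 4.2** *A $G$-program running in time $T(n)$ is simulated by a $G$-net in time $O(n+T(n))$. The net is first-order if the polynomials of the program are affine. The same holds with real coefficients and real weights.*

The proof is in Appendix 6. By storing $(1+r)/2$ in place of $r$, we may let registers range over $[-1,1]$. A *scaled number* consists of such a register $r$ and an integer exponent $m$, written in binary on a tape. Its value is $r2^m$.

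**Lemma 4.3** *A $G$-program can perform the following operations on scaled numbers, in time polynomial in the lengths of the exponents involved:*

1. *rational constants, sums, differences, products, positive parts, and multiplication by $2^k$ for an integer $k$ given in binary;*
2. *the map $x\mapsto g_q(x)$ on $[0,1]$, for $g\in G$ and any state $q$ that has a loop;*
3. *if some member of $G$ is not Lipschitz, a branch on a scaled number whose value is 0 or 1.*

*The exponent of a result is at most $O(1)$ bits longer than the longest exponent involved.*

*Proof.* Repeated squaring puts $2^{-k}$ in a register, for $k\ge0$. So we can raise an exponent, replacing $(r,m)$ by $(2^{-k}r,m+k)$. Part 1 follows. For a sum or difference, first raise both exponents to one more than their maximum.

For part 2, we cannot in general bring $x$ to its true scale. We use a small copy of $g_q$ inside $g$. Let $q=q_0u$, let $w$ be a loop at $q$, and put $\xi=0.www\ldots$ and $x_0=I_u(\xi)$. By (2), for every $j\ge0$,
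$$g\bigl(x_0+2^{-|u|-j|w|}(x-\xi)\bigr)-g(x_0)=2^{-e(q_0,u)-je(q,w)}\bigl(g_q(x)-g_q(\xi)\bigr).\tag{3}$$
Compute $x-\xi$, and raise its exponent to the next number of the form $|u|+j|w|$. Add $x_0$ to the register, apply $g$, and subtract $g(x_0)$. With exponent $e(q_0,u)+je(q,w)$, the result has value $g_q(x)-g_q(\xi)$. All the constants used are rational.

For part 3, take $q$ and $w$ from Lemma 2.3(2), and a rational $y$ with $g_q(y)\ne g_q(\xi)$. For $b\in\{0,1\}$,
$$b=\frac{g_q(\xi+b(y-\xi))-g_q(\xi)}{g_q(y)-g_q(\xi)}.$$
Evaluating the right side by (3) turns a representation of $b$ with exponent $m\ge0$ into one with exponent at most
$$\frac{e(q,w)}{|w|}\,m+O(1).$$
The coefficient of $m$ is less than 1. After $O(\log(m+2))$ repetitions, the exponent is at most a fixed constant $m_0$. Raise it to $m_0$ and multiply the register by $2^{m_0}$. The register now holds $b$. ∎

We call these the *scaled operations*. Polynomially many of them, on a fixed number of variables and with each $k$ of polynomial length, take polynomial time.

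### 4.2 Bit Vectors

For a set $S$ of integers that is bounded below, write
$$\langle S\rangle=\sum_{k\in S}2^{-k},\qquad sS=\{sk:k\in S\}.$$
Thus $\langle sS\rangle$ is the characteristic vector of $S$ written with spacing $s$. In such expressions, intervals are intervals of integers. The next lemma provides bitwise AND, at the price of a change of spacing.

**Lemma 4.4** *Suppose some member of $G$ has uncountably many corners, and let $K\ge2$ be a power of two. There are positive integers $\lambda,\mu=O(K^2)$, computable in time polynomial in $\log K$, with the following property. For every integer $h\ge1$ and all $S,S'\subseteq[0,K)$, one fixed program obtains $\langle\mu h(S\cap S')\rangle$ from $K$, $h$, $\langle\lambda hS\rangle$ and $\langle\lambda hS'\rangle$. It uses $O(\log K)$ scaled operations, with shifts $k$ of $O(\log Kh)$ bits.*

The proof is in Appendix 7.

**Theorem 3** *We always have $\mathrm{P}\subseteq\mathrm{P}[G]$. If some member of $G$ is not Lipschitz, then $\text{Div-P}\subseteq\mathrm{P}[G]$. If in addition some member has uncountably many corners, then $\mathrm{PSPACE}\subseteq\mathrm{P}[G]$.*

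*Proof.* The first claim follows from Lemma 4.2. For the second, keep the integer registers as scaled numbers. For an integer $X$, the number $\max(X,0)-\max(X-1,0)$ is 1 if $X>0$ and 0 otherwise. So Lemma 4.3 provides all the instructions of an arithmetic machine.

For the third claim, we decide the PSPACE-complete problem of evaluating
$$Q_0y_0\cdots Q_{n-1}y_{n-1}\ \varphi,$$
where $\varphi$ is a conjunction of $m$ nontautological clauses. Identify an assignment with the integer $\sum y_i2^i$, and apply Lemma 4.4 with $K=2^{n+1}$.

We maintain the code $\langle sS\rangle$ of a set $S$ of assignments, starting with $s=\lambda^{m+n}$. Each intersection replaces $s$ by $\mu s/\lambda$, so $m+n$ intersections can be performed.

At any spacing $s$, the code of a subcube is a product of at most $n$ factors. The factor for $y_i$ is $1$, $2^{-s2^i}$ or $1+2^{-s2^i}$, according as $y_i$ is 0, is 1 or is free. Complements are obtained by subtracting from the code of the full cube.

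Start with the full cube. The assignments that falsify a clause form a subcube. For each clause, generate the complement of that subcube at the current spacing and intersect it with $S$. This yields the set of satisfying assignments.

Now eliminate the variables from the innermost one outwards. If $S\subseteq[0,2^{j+1})$ and $y_j$ is universal, replace $S$ by
$$\bigl(S\cap(S+2^j)\bigr)-2^j.$$
Translations are multiplications by powers of two. For an existential variable, complement before and after this step.

At the end $S\subseteq\{0\}$, and its code is the truth value of the formula. Lemma 4.3(3) reads it. We have used a fixed number of scaled variables, polynomially many operations, and shifts of polynomial length. ∎

This completes the proof of Theorem 1. The arguments apply to every time-constructible $T(n)\ge n$, since a computation in space $T$ reduces to a quantified formula in time $T^{O(1)}$. In the third case, therefore, net time $T^{O(1)}$ equals Turing machine space $T^{O(1)}$.

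### 4.3 First-Order Nets

Theorem 1 allows multiplication and several activations. If we may choose the sigmoid, neither is needed.

**Theorem 4** *For every $\varepsilon>0$ there is a Hölder continuous function $\rho$ with $|\rho-\sigma|\le\varepsilon$ and the following properties. It is 0 on $(-\infty,0]$, is 1 on $[1,\infty)$, and is strictly increasing and finite-state on $[0,1]$. The first-order nets*
$$x^+=\rho(Ax+Bu+c),\qquad u=(D,V),$$
*with rational weights accept exactly PSPACE in polynomial time.*

The construction is in Appendix 8.

## 5 Nonuniform Classes

Theorem 6 of [2] states that real weights, division and AND allow every language to be decided in linear time. For polynomial time we can say exactly which continuous finite-state activations give this power. No complexity-theoretic assumption is needed.

**Theorem 5** *Let $G$ be a finite set of continuous finite-state functions. In the three cases of Theorem 1, respectively:*

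1. $\mathrm{P}_{\mathbb R}[G]=\mathrm{P/poly}$;
2. $\mathrm{P}_{\mathbb R}[G]\subseteq\mathrm{P}^{\mathrm{PosSLP}}/\mathrm{poly}$;
3. *$\mathrm{P}_{\mathbb R}[G]$ contains every language.*

*In particular, every language is accepted in polynomial time if and only if the third case holds.*

*Proof.* In case 1, the inclusion of P/poly is proved in [13]. Conversely, rounding the weights to $O(p)$ bits changes $F$ by at most $2^{-p-1}$. The simulation in Theorem 2 therefore works with $O(T)$ bits of advice.

In case 2, run the last simulation of Theorem 2 with real registers, using the weights as machine constants. Then apply the second result of [1] quoted in Section 2.1.

In case 3, number the words by length and then lexicographically. Let $S$ be the set of numbers of the words in the language. With $\ell,\ell'$ as in Lemma 7.2, give the program the real constant $\langle\ell S\rangle$. On the word with number $k$, either operation of that lemma produces $\langle\ell'(S\cap\{k\})\rangle$. Multiply by $2^{\ell'k}$ and branch. Since $k$ has $O(n)$ bits, this takes polynomial time.

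Finally, a machine with polynomial advice realizes only $2^{n^{O(1)}}$ of the $2^{2^n}$ subsets of $\{0,1\}^n$. By diagonalization, $\mathrm{P}^{\mathrm{PosSLP}}/\mathrm{poly}$ omits some language. ∎

## 6 Appendix: Simulation of Programs

*Proof of Lemma 4.2.* We use the stack encoding and the gating method of [14]. Replace each tape by two binary stacks. Keep a stack in a register $r$, in base 4, with digit $2b+1$ for the bit $b$. Pushing $b$ gives $(r+2b+1)/4$, and popping it gives $4r-2b-1$. The top bit is $\sigma(4r-2)$, and $\sigma(4r)$ tells whether the stack is nonempty. The program is now a finite flowchart on registers.

For each assignment $r:=g(\sigma(\pi))$ with $g\in G$, add a neuron that computes $g(\sigma(\pi))$ at every step. The assignment waits one step and then copies this neuron.

Each edge of the flowchart now has a source node $k$ and a guard $b$, which is $1$, $r$ or $1-r$. For each register it specifies a new value $\sigma(\pi)$, where $\pi$ is the register itself if there is no assignment. We add an initial node with two edges. The first has guard $V$, pushes $D$ on a stack and returns to that node. The second has guard $1-V$ and starts the program, which first reverses this stack.

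Let $z_k$ be the indicator of node $k$. Give each edge one control neuron, and one neuron for each register, with the respective updates
$$\sigma(z_k+b-1)\qquad\text{and}\qquad\sigma\bigl(\pi+H(z_k+b-2)\bigr).$$
Here $H$ bounds all the polynomials on the unit cube. The neurons of the edge taken receive 1 and the new register values. Those of all other edges receive 0.

A register is represented by the sum of its neurons. For a noninitial node, $z_k$ is the sum of the control neurons of the entering edges. For the initial node, it is 1 minus the sum of the other indicators. These substitutions are affine, so they do not raise degrees.

The accepting and rejecting nodes lead to an idle node. The output neurons compute $\sigma(z_{\rm acc}+z_{\rm rej})$ and $\sigma(z_{\rm acc})$. ∎

**Remark 6.1** Consider nets whose neurons apply $\sigma$ to quotients of polynomials with rational coefficients, the denominators never vanishing. An arithmetic machine simulates them exactly on fractions. Conversely, they perform Lemma 4.3(3) by dividing the register $r$ by a register $r'=2^{-m}$. The update $\sigma\bigl(zr/(zr'+1-z)\bigr)$, with $z$ the indicator of that instruction, avoids a zero denominator. So these nets accept exactly Div-P in polynomial time.

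## 7 Appendix: Bitwise AND from Corners

### 7.1 Truncation or AND

Call two different loops at the same state *twins* if they have the same length and the same advance. For any loops $w,w'$ at one state, $ww'$ and $w'w$ are either equal or twins. In particular, a branching state has twins.

If $B_0,B_1,\ldots$ are loops at $q$, all of length $\ell$ and advance $e$, then passing to the limit in (2) gives
$$g_q\Bigl(\sum_{i\ge0}(0.B_i)2^{-\ell i}\Bigr)=\sum_{i\ge0}c(q,B_i)2^{-ei}.\tag{4}$$

**Lemma 7.1** *Consider any system of continuous functions satisfying (1), with positive advance on every cycle. If $g_q$ is not constant, then some state $q'$ reachable from $q$ has twins $A_0,A_1$ with $c(q',A_0)\ne c(q',A_1)$.*

*Proof.* Suppose not, and let $q'$ be reachable from $q$. The strict contractions
$$y\mapsto c(q',w)+2^{-e(q',w)}y,$$
for $w$ a loop at $q'$, commute with each other. Hence they have a common fixed point $y_{q'}$.

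Every infinite path from $q$ consists of a word $u$ followed by infinitely many loops at $qu$. The corresponding value of $g_q$ is $c(q,u)+2^{-e(q,u)}y_{qu}$. Thus $g_q$ has countable range. Being continuous, it is constant. ∎

**Lemma 7.2** *Suppose $g\in G$ has uncountably many corners. There are positive integers $\ell,\ell'$ such that at least one of the following operations can be performed, for all sets $S,S'\subseteq\mathbb N$, finite or infinite, with a constant number of scaled operations:*

- *CUT: from $\langle\ell S\rangle$ and integers $0\le j\le k$, obtain $\langle\ell'(S\cap[j,k))\rangle$;*
- *AND: from $\langle\ell S\rangle$ and $\langle\ell S'\rangle$, obtain $\langle\ell'(S\cap S')\rangle$.*

*Proof.* Put $S_{<k}=S\cap[0,k)$ and $S_{\ge k}=S\setminus S_{<k}$. For CUT it suffices to obtain the code of $S_{<k}$ for every $k$, or that of $S_{\ge k}$ for every $k$, since we can then subtract. Let $b_i$ be 1 if $i\in S$ and 0 otherwise.

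Given twins $A_0,A_1$ at a state $q$, we use the padded twins $B_b=A_0^nA_b$, for a constant $n$ to be chosen. Write $\ell$ and $e$ for their length and advance, and put
$$\Delta_a=0.B_1-0.B_0,\qquad\Delta_c=c(q,B_1)-c(q,B_0).$$
The number $\Delta_a$ is nonzero and tends to 0 as $n$ grows. The number $\Delta_c$ is nonzero if $c(q,A_0)\ne c(q,A_1)$.

**Case 1: every $g_q$ is affine on some interval.**

We begin with a computation valid at any state $q$ with twins. Let $g_q$ have slope $\theta$ on an interval with rational interior point $y$. Choose $n$ so that this interval contains $y\pm2\Delta_a$. The number
$$X(S)=I_{B_0}^k(y)+\Delta_a\langle\ell S\rangle$$
takes a constant number of scaled operations, by the closed form for $I_w^k$ in Section 3. It satisfies
$$X(S)=I_{B_{b_0}\cdots B_{b_{k-1}}}(y+\Delta_aR),\qquad R=2^{\ell k}\langle\ell S_{\ge k}\rangle\in[0,2].$$
Therefore (2) gives
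$$g_q(X(S))-g_q(X(\emptyset))=\Delta_c\langle eS_{<k}\rangle+\theta\,\Delta_a\,2^{(\ell-e)k}\langle\ell S_{\ge k}\rangle.\tag{5}$$
The left side is available by Lemma 4.3(2). Now let $q$ be curved and branching, as provided by Lemma 2.3.

*Case 1a: $g_q$ has different slopes on two intervals.* Choose one $n$ that suits both, and subtract the two instances of (5). The first term cancels and the second does not. We obtain $\langle\ell S_{\ge k}\rangle$, which gives CUT with $\ell'=\ell$.

*Case 1b: $g_q$ has the same slope wherever it is affine.* For $q'$ reachable from $q$, the function $g_{q'}$ is a rescaled restriction of $g_q$. So it too has a single slope $\theta_{q'}$ on its affine intervals. This slope is rational, and (1) implies
$$\theta_{q'}/2=2^{-e(q',a)}\theta_{q'a}.$$
It follows that the functions $\tilde g_{q'}(x)=g_{q'}(x)-\theta_{q'}x$ satisfy (1) with the same advances and with constants $c(q',a)-\theta_{q'}a/2$. Each of them is constant on some interval.

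Since $q$ is curved, $\tilde g_q$ is not constant. Lemma 7.1 gives a state $q'$ with twins for which $\Delta_c\ne0$ in the new system. The function $\tilde g_{q'}$ can be evaluated by Lemma 4.3. Apply (5) to it with $\theta=0$. We obtain $\langle eS_{<k}\rangle$, which gives CUT with $\ell'=e$.

**Case 2: some $g_q$ is affine on no interval.**

All states reachable from that one are curved. Among them is a strongly connected component $Z$ that no transition leaves. By Lemma 7.1, choose $q\in Z$ with twins $A_0,A_1$ such that $c(q,A_0)\ne c(q,A_1)$.

*Case 2a: two loops $M,M'$ at $q$ have equal lengths and different advances.* Replace them by their $|A_0|$-th powers, and choose $n$ with $|M|=|M'|=|A_0^n|$. Put
$$X_M(S)=0.B_0B_0\ldots+\Delta_a\langle\ell S\rangle+2^{-\ell k}(0.M-0.A_0^n).$$
Its expansion is $B_{b_0}B_{b_1}\cdots$, except that the padding $A_0^n$ of block $k$ is replaced by $M$. The replacement shifts the contributions of $b_k,b_{k+1},\ldots$ to the output by a fixed number of places. Hence
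$$g_q(X_M(S))-g_q(X_M(\emptyset))=\Delta_c\Bigl(\langle eS_{<k}\rangle+2^{\,e(q,A_0^n)-e(q,M)}\langle eS_{\ge k}\rangle\Bigr).$$
Subtracting the same expression for $M'$ leaves a fixed nonzero multiple of $\langle eS_{\ge k}\rangle$. This gives CUT with $\ell'=e$.

*Case 2b: loops at $q$ of equal length always have equal advance.* We find four loops whose inputs form a parallelogram while their outputs do not.

There is a dyadic $d\in(0,1)$ such that
$$x\mapsto g_q(x+d)-g_q(x)$$
is not constant on $[0,1-d]$. Otherwise $g_q$ would be affine on every dyadic grid, and hence affine. By continuity, this difference takes infinitely many values at the dyadic points of $[0,1-d)$. So, for some large $m$ with $2^md$ an integer, it takes more than $|Z|^2$ values at the multiples of $2^{-m}$ in that interval.

Assign to such a multiple $x$ the pair of states reached from $q$ on the $m$-digit words for $x$ and $x+d$. By the pigeonhole principle there are words $u,v,u',v'$ of length $m$ with
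$$0.u'=0.u+d,\qquad0.v'=0.v+d,\qquad qu=qv,\qquad qu'=qv',$$
and with
$$\gamma:=g_q(0.v')-g_q(0.v)-g_q(0.u')+g_q(0.u)\ne0.$$

Choose words $t_0,t_0'$ leading from $qu$ and $qu'$ back to $q$. The words $t=t_0u't_0'$ and $t'=t_0'ut_0$ also lead back to $q$ from these states, and they have equal lengths. Thus
$$E_{00}=ut,\qquad E_{10}=vt,\qquad E_{01}=u't',\qquad E_{11}=v't'$$
are loops at $q$ of a common length, which we now call $\ell$. By assumption they have a common advance $\ell'$. It follows that $e(q,u)=e(q,v)$ and $e(q,u')=e(q,v')$.

Write $c_{ij}=c(q,E_{ij})$. Then (2) gives
$$c_{10}-c_{00}=g_q(0.v)-g_q(0.u),\qquad c_{11}-c_{01}=g_q(0.v')-g_q(0.u').$$
So $c_{11}-c_{10}-c_{01}+c_{00}=\gamma$. On the input side, $0.E_{11}-0.E_{01}=0.E_{10}-0.E_{00}$, so $0.E_{ij}$ is an affine function of $(i,j)$.

Let $b_i'$ be the characteristic sequence of $S'$. Then
$$X(S,S')=\sum_{i\ge0}(0.E_{b_ib_i'})2^{-\ell i}$$
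is a fixed rational affine function of $\langle\ell S\rangle$ and $\langle\ell S'\rangle$. By (4),
$$g_q(X(S,S'))-g_q(X(S,\emptyset))-g_q(X(\emptyset,S'))+g_q(X(\emptyset,\emptyset))=\gamma\,\langle\ell'(S\cap S')\rangle.$$
This gives AND. ∎

### 7.2 From Truncation to AND

*Proof of Lemma 4.4.* If Lemma 7.2 gives AND, apply it to $hS$ and $hS'$, with $\lambda=\ell$ and $\mu=\ell'$.

Suppose it gives CUT. By translation, CUT also applies to sets of integers with a known lower bound. It applies only to codes of sets, so we must form products in which no two terms have the same exponent.

We first show how to change the spacing. Let $s=2K^2$, let $h_1\ge1$, and let $t$ be an integer with $0<|t|\le K+1$. Multiply $\langle\ell h_1sS\rangle$ by
$$\sum_{j<K}2^{-\ell h_1(t-s)j}=\prod_{i<\log_2K}\bigl(1+2^{-\ell h_1(t-s)2^i}\bigr).$$
The terms of the product occupy the positions
$$\ell h_1\bigl((i-j)s+jt\bigr),\qquad i\in S,\quad0\le j<K.$$
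Since $|jt|<s/2$ and $t\ne0$, the integers $(i-j)s+jt$ are pairwise different. They lie in $[-s/2,s/2)$ exactly when $i=j$. A CUT to $[-h_1s/2,h_1s/2)$ therefore gives $\langle\ell'h_1tS\rangle$.

Take $\lambda=2K^2\ell^2$ and $h_1=\ell h$. Apply this procedure to $S$ with $t=K+1$, and to $S'$ with $t=-K$. Multiply the two results. The terms now occupy the positions
$$\ell\,\ell'h\,\bigl(K(i-j)+i\bigr),\qquad i\in S,\quad j\in S'.$$
The integers $K(i-j)+i$ are again pairwise different, and lie in $[0,K)$ exactly when $i=j$. A CUT to $[0,\ell'hK)$ gives $\langle\ell'^2h(S\cap S')\rangle$. Take $\mu=\ell'^2$. ∎

## 8 Appendix: A Second Class Sigmoid

*Proof of Theorem 4.* We build three increasing functions that rewrite digits, and insert small copies of them into the ramp of $\sigma$.

**Rewriting functions.** Let $\beta,\beta'$ be powers of two. Take integer lists
$$0=a_0<\cdots<a_m\le\beta-2,\qquad0=c_0<\cdots<c_m\le\beta'-2,$$
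in which consecutive entries differ by at least 2. There is a continuous function $\psi$ on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$, that satisfies
$$\psi\Bigl(\frac{a_j+x}{\beta}\Bigr)=\frac{c_j+\psi(x)}{\beta'}\qquad(x\in[0,1])$$
and is affine on each remaining interval. Indeed, these rules define a contraction on the continuous nondecreasing functions with those endpoint values.

The intervals on which $\psi$ has positive slope are dense, so $\psi$ is strictly increasing. It is also finite-state. Its automaton reads $\log_2\beta$ digits. If they spell $a_j$, it adds $c_j/\beta'$, advances $\log_2\beta'$ places and restarts. Otherwise it enters a state that computes an affine function. By construction,
$$\psi\Bigl(\sum_{i\ge0}a_{j_i}\beta^{-i-1}\Bigr)=\sum_{i\ge0}c_{j_i}\beta'^{-i-1}.$$
We use three instances.

| | $\beta$ | $\beta'$ | $(a_j)$ | $(c_j)$ |
|---|---|---|---|---|
| $\psi_0$ | 16 | 256 | 0, 2 | 0, 2 |
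| $\psi_1$ | 256 | 16 | 0, 2, 32, 34 | 0, 2, 4, 6 |
| $\psi_2$ | 256 | 16 | 0, 2, 32, 34 | 0, 2, 4, 7 |

Encode a finite bit vector $v$ by $[v]=\sum_iv_i16^{-i-1}$. Then
$$8\psi_0(2[u])+\tfrac12\psi_0(2[v])=[u_0,v_0,u_1,v_1,\ldots],\tag{6}$$
$$\psi_2(2[v])-\psi_1(2[v])=[v_0v_1,\ v_2v_3,\ldots].\tag{7}$$
So (6) interleaves two vectors, and (7) takes the AND of adjacent entries. Their composition is bitwise AND.

**The sigmoid.** Choose three disjoint dyadic intervals $[b_i,b_i+\eta]$ in $[1/2,1)$, with $\eta\le\varepsilon$. On them put
$$\rho(b_i+\eta x)=b_i+\eta\psi_i(x),$$
and elsewhere put $\rho=\sigma$. This function has the stated shape and is finite-state on $[0,1]$. It is Hölder continuous by Lemma 2.3, and Theorem 2 gives the PSPACE upper bound.

**Evaluating formulas.** A $\{\rho\}$-program with affine assignments can evaluate each $\psi_i$, and so can perform (6) and (7). Index truth tables so that the innermost quantified variable is the least significant digit.

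The table of a subcube is built from the vector $(1)$ by interleaving, once per variable, with itself or with a zero vector on the appropriate side. Complements are obtained by subtraction from the table of the full cube. Bitwise AND then gives the table of a conjunction of clauses, one clause at a time.

Operation (7) eliminates an innermost universal variable. With complementation it also eliminates an existential one. At the end the table has one entry, and 16 times its code is the answer. The program runs in polynomial time with a fixed number of registers. By Lemma 4.2, every language in PSPACE is accepted in polynomial time by a first-order net with activations $\rho$ and $\sigma$.

**Removing $\sigma$.** On $(-\infty,1/2]$, the function $\rho$ is the positive part. Let the integer $H$ bound the arguments of all neurons. For $y\le H$,
$$\sigma(y)=2H\left(\rho\Bigl(\frac{y}{2H}\Bigr)-\rho\Bigl(\frac{y-1}{2H}\Bigr)\right).$$
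Replace each $\sigma$-neuron by these two $\rho$-neurons, and substitute the linear combination wherever its value is used. This introduces no delay. The two output neurons have binary arguments, so they may apply $\rho$ directly. All weights remain rational. ∎
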